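# A short proof of global convergence of an adaptive quasi-Newton-type method for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed et al. (PLoS One 21(6), e0344697 (2026)) proved that their adaptive quasi-Newton-type method converges to a solution of a convex-constrained system of equations in $\mathbb{R}^n$ whenever the mapping is continuous and monotone and a solution exists. This paper gives a simpler, self-contained proof under the same assumptions and for the same parameters. Both branches of the search direction are written in one matrix form, from which the required bounds can be read off. The line search is then applied once more, at a limit of the iteration. This removes the usual estimate of the step lengths, the bound on the mapping at the trial points, and the analysis of rejected step-sizes.

## 1 Introduction

We consider the problem of finding a point $\bar x$ such that

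$$F(\bar x)=0,\qquad \bar x\in\mathcal B\subseteq\mathbb R^n. \tag{1}$$

Here the set $\mathcal B$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Such systems occur, for instance, in compressed sensing [1]. Many methods for them descend from the work of Solodov and Svaiter [2], in which a line search produces a hyperplane separating the iterate from the solutions, and the iterate is projected onto it. Zhou and Li [3] combined this technique with a limited memory BFGS update and proved convergence for Lipschitz continuous mappings. Yin et al. [4] introduced the adaptive line search used below. Gonçalves and Menezes [5] and Ou and Li [6] gave general frameworks in which the direction is required only to satisfy certain safeguards. Recently, by adapting a scaled BFGS update of Andrei [7], Ahmed et al. [8] obtained a quasi-Newton (QN) type method with restart, named MKAS. Their main result [8, Theorem 3.6] is that it converges whenever (1) is solvable, with no Lipschitz condition.

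The closest arguments known to us are those of Ahmed et al. [8, Lemma 3.5 and Theorem 3.6], Jin et al. [9, Lemma 4.2 and Theorem 4.1] and Hamiss et al. [10, Lemma 9 and Theorem 1]. They share one plan. With $d_k$ the direction, $\alpha_k$ the step-size and $\rho$ the backtracking factor, they first estimate $\sum_k(\alpha_k\|d_k\|)^4$. They then assume that the residuals stay away from zero, deduce that $\alpha_k\to0$, and pass to the limit in the test that failed at $\alpha_k/\rho$. Once its direction has been bounded, MKAS also falls under the general theorem of [6] (see [9, Theorem 2.1]), but quoting that theorem only moves the work elsewhere.

Our proof rests on a different observation. The distances from the iterates to their separating hyperplanes tend to zero. If a cluster point were not a solution, however, the limiting step would itself pass the line search with a positive step-size, and so would separate strictly. The objectives of this paper are:

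- To replace the separate descent and norm estimates for the direction by one matrix identity.
- To prove the theorem of [8] in full from this observation, without estimating the step lengths.

The theorem is due to [8], and only the proof is offered as new. The distance inequality of Lemma 3.4, and its use in passing from a subsequence to the whole sequence, come from [2]. Showing that a limit of steps is again a successful step is the classical strategy of Zangwill [11], and Polak [12] treats Armijo-type gradient methods in this way.

Section 2 recalls the method and derives the matrix form of its direction. Section 3 contains the convergence proof, and Section 4 concludes.

## 2 The adaptive QN-type method

The parameters of the method are

$$\sigma,\nu>0,\quad \rho\in(0,1),\quad \beta,m\in(0,1],\quad r>1,\quad \vartheta\in(0,2),\quad 0<\lambda\le u.$$

We write $F_k=F(x_k)$, $\psi_k=x_k+\alpha_kd_k$ and $\bar y_k=F(\psi_k)-F_k+\nu s_k$, where $s_k$ is the step taken at iteration $k$. The direction is the one in [8, Eq. (40)], with $d_0=-F_0$. For $k\ge1$, normalizing the vectors in that formula by

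$$p=\frac{F_{k-1}}{\|F_{k-1}\|},\qquad q=\frac{\bar y_{k-1}}{\|\bar y_{k-1}\|},\qquad \tau=p^Tq,$$

gives

$$d_k=\begin{cases}-F_k+\dfrac{F_k^Tp}{\tau}\,q+\dfrac{F_k^Tq}{\tau}\,p-2\dfrac{F_k^Tq}{\tau^2}\,q, & \tau\ge m,\\[3mm] -F_k+\dfrac1r(F_k^Tq)\,q-|\tau|(F_k^Tp)\,p, & \tau<m.\end{cases} \tag{3}$$

Note that $F_{k-1}\ne0$, since the method would otherwise have stopped. Should $\bar y_{k-1}$ vanish, the formula is undefined and we put $d_k=-F_k$.

**Remark 2.1** *No property of $\bar y_{k-1}$ is used below, so $s_k$ may be read as either $\psi_k-x_k$ or $x_{k+1}-x_k$. Also, Step 6 of the algorithm printed in [8] attaches the factor $1/r$ to the last term of the restart direction. We follow Eq. (40) of [8], which is the formula used in the proofs there.*

**Lemma 2.2** *We have $d_k=-H_kF_k$, where $H_k$ is symmetric and*

$$c\|v\|^2\le v^TH_kv\le\Big(1+\frac2{m^2}\Big)\|v\|^2,\quad\forall v\in\mathbb R^n,\qquad c=\min\Big\{\frac12,\,1-\frac1r\Big\}>0. \tag{4}$$

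**Proof.** When $d_k=-F_k$, take $H_k=I$. Otherwise (3) gives $d_k=-H_kF_k$ with

$$H_k=\begin{cases}I-\frac12pp^T+\frac12\big(\frac2\tau q-p\big)\big(\frac2\tau q-p\big)^T, & \tau\ge m,\\[2mm] I-\frac1r qq^T+|\tau|\,pp^T, & \tau<m.\end{cases}$$

Both matrices have the form $I-\theta ee^T+ww^T$ with $\|e\|=1$ and $0<\theta\le1-c$. Moreover, $\|w\|^2$ equals $2/\tau^2-3/2$ in the first and $|\tau|$ in the second, so it is at most $2/m^2$. Now (4) follows from $v^TH_kv=\|v\|^2-\theta(e^Tv)^2+(w^Tv)^2$. ■

The square completed in the first branch is the matrix form of the inequality used in [8, Lemma 2.4], a device familiar from Hager and Zhang [13].

To state the line search of [4], let $\mathcal A=\{\beta,\beta\rho,\beta\rho^2,\dots\}$ and $P_{[\lambda,u]}[t]=\min\{u,\max\{\lambda,t\}\}$, and define

$$\Delta(x,d,\alpha)=-F(x+\alpha d)^Td-\sigma\alpha P_{[\lambda,u]}\big[\|F(x+\alpha d)\|\big]\,\|d\|^2. \tag{5}$$

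This function is jointly continuous, and the search accepts $\alpha$ when $\Delta\ge0$. We denote by $P_{\mathcal B}$ the Euclidean projection onto $\mathcal B$, which has the standard property [14]

$$\|P_{\mathcal B}[x]-y\|\le\|x-y\|,\qquad\forall x\in\mathbb R^n,\ y\in\mathcal B. \tag{6}$$

**Algorithm 1 (MKAS [8])**

1. Choose $x_0\in\mathcal B$ and a tolerance $\varepsilon\ge0$ (in [8], $\varepsilon=10^{-10}$). Set $k=0$.
2. If $\|F_k\|\le\varepsilon$, return $x_k$. Otherwise compute $d_k$ as above.
3. Let $\alpha_k$ be the largest $\alpha\in\mathcal A$ with $\Delta(x_k,d_k,\alpha)\ge0$, and set $\psi_k=x_k+\alpha_kd_k$.
4. If $\psi_k\in\mathcal B$ and $\|F(\psi_k)\|\le\varepsilon$, return $\psi_k$. Otherwise set
$$x_{k+1}=P_{\mathcal B}[x_k-\vartheta\varsigma_kF(\psi_k)],\qquad \varsigma_k=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}.$$
5. Increase $k$ by one and go to Step 2.

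## 3 Analysis of convergence

The assumptions are those of [8].

**Assumption 3.1** *$F$ is continuous and monotone on $\mathbb R^n$.*

**Assumption 3.2** *Problem (1) has a solution.*

The first lemma concerns an arbitrary pair $(x,d)$. We shall apply it both to the iterates and to their limit.

**Lemma 3.3** *Let $F$ be continuous and let $F(x)^Td<0$.*

*(a) There is an $a\in\mathcal A$ with $\Delta(x,d,a)>0$.*

*(b) If $\alpha>0$ and $\Delta(x,d,\alpha)\ge0$, then $\psi=x+\alpha d$ satisfies $F(\psi)^T(x-\psi)>0$.*

**Proof.** Part (a) holds because $\Delta(x,d,\beta\rho^i)\to-F(x)^Td>0$ as $i\to\infty$. In (b), the term subtracted in (5) is positive because $d\neq0$. Hence $F(\psi)^T(x-\psi)=-\alpha F(\psi)^Td>0$. ■

**Lemma 3.4** *Under Assumptions 3.1 and 3.2, Algorithm 1 is well defined. If it does not stop, then $\{\|x_k-\bar x\|\}$ is nonincreasing for every solution $\bar x$ of (1), and*

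$$h_k:=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|}\to0.$$

**Proof.** If $F_k\ne0$, then $F_k^Td_k<0$ by (4). By Lemma 3.3, $\alpha_k$ exists, $F(\psi_k)\ne0$ and $\varsigma_k>0$, so every step is defined.

Let $\bar x$ solve (1). By (2), $F(\psi_k)^T(\psi_k-\bar x)\ge0$, and therefore

$$\varsigma_kF(\psi_k)^T(x_k-\bar x)\ge\varsigma_kF(\psi_k)^T(x_k-\psi_k)=h_k^2.$$

Using (6) and $\varsigma_k\|F(\psi_k)\|=h_k$, we obtain

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\vartheta\varsigma_kF(\psi_k)\|^2\le\|x_k-\bar x\|^2-\vartheta(2-\vartheta)h_k^2.$$

Thus $\|x_k-\bar x\|^2$ is nonincreasing. It therefore converges, which forces $h_k\to0$. ■

**Theorem 3.5** *Let Assumptions 3.1 and 3.2 hold. For every $x_0\in\mathcal B$, Algorithm 1 either returns a point of $\mathcal B$ with residual norm at most $\varepsilon$, or generates an infinite sequence $\{x_k\}$ that converges to a solution of (1). If $\varepsilon>0$, the first alternative holds.*

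**Proof.** All iterates lie in $\mathcal B$, so any returned point is as stated. Suppose that the algorithm does not stop. By Lemmas 3.4 and 2.2 and $0<\alpha_k\le\beta$, the triples $(x_k,H_k,\alpha_k)$ are bounded. Let them tend to $(x,H,\alpha)$ along a subsequence. Then $x\in\mathcal B$, and $H$ is positive definite by (4). Along the subsequence, $d_k\to d=-HF(x)$ and $\psi_k\to\psi=x+\alpha d$, so continuity gives

$$\Delta(x,d,\alpha)\ge0,\qquad F(\psi)^T(x-\psi)=\lim h_k\|F(\psi_k)\|=0. \tag{7}$$

Suppose that $F(x)\ne0$. Then $F(x)^Td<0$, and Lemma 3.3(a) provides an $a\in\mathcal A$ with $\Delta(x,d,a)>0$. By continuity, $\Delta(x_k,d_k,a)>0$ for all large $k$ in the subsequence. For these $k$ we have $\alpha_k\ge a$, because $\alpha_k$ is the largest accepted element of $\mathcal A$. Hence $\alpha>0$, and (7) contradicts Lemma 3.3(b).

So $x$ solves (1). By Lemma 3.4 with $\bar x=x$, the sequence $\|x_k-x\|$ is nonincreasing. As it tends to zero along a subsequence, $x_k\to x$. Finally, this gives $F_k\to0$, which is incompatible with never stopping at Step 2 unless $\varepsilon=0$. ■

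**Remark 3.6** *The proof uses less than it assumes. Monotonicity enters only through $F(y)^T(y-\bar x)\ge0$ for all $y\in\mathbb R^n$ and all solutions $\bar x$, a condition of the kind used in [15]. Theorem 3.5 therefore holds for every continuous $F$ with this property, pseudomonotone mappings included, provided (1) is solvable. Likewise, the factor $\sigma P_{[\lambda,u]}[\cdot]$ in (5) may be replaced by any continuous, strictly positive function of $(x,d,\alpha)$.*

## 4 Concluding remarks and future research

We have reproved the global convergence of MKAS for continuous monotone mappings with a solvable problem (1). One matrix identity takes the place of the two direction lemmas of [8]. After the standard distance inequality, a single convergent subsequence finishes the proof. The following steps of the analysis in [8] are no longer needed:

- the bounds on the sequences $\{\psi_k\}$ and $\{F(\psi_k)\}$;
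- the fourth-power estimate and the limit $\alpha_k\|d_k\|\to0$;
- the lower bound on $\|d_k\|$ and the division into cases according to $\liminf\|F_k\|$;
- the passage to the limit in the rejected step-size $\alpha_k/\rho$.

Since the algorithm is unchanged, we refer to [8] for numerical results. The argument relies on compactness in $\mathbb R^n$ and gives no rate of convergence. It would be of interest to see whether it shortens the analysis of inertial variants as well, for which the distance to a solution need not decrease at every step.
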